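# Slice and Orthogonalize: An Implicit Approximate SVD in Nearly Quadratic Time for Projection-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based continual learning protects old tasks with a basis taken from the singular value decomposition (SVD) of each layer's representation matrix. Shang et al. [2025] use local low-rank models to reduce the cost of this step from $O(n^3)$ to $O(n^2)$, but the saving disappears when the number of protected directions is proportional to $n$. We show that nearly quadratic time is attainable for every $n\times n$ matrix and for all ranks at once, provided that the basis is kept implicit. In $n^2\,\mathrm{poly}(\varepsilon^{-1}\log n)$ real arithmetic operations, a randomized algorithm produces an SVD with relative Frobenius backward error $\varepsilon$. Its singular values are explicit. Its factors are fixed orthogonal matrices that can be applied to a vector in the same time, with polylogarithmic dependence on the precision. The result follows from a general reduction of implicit approximate diagonalization to shifted linear systems. The same reduction gives every graph an orthogonal approximate Fourier transform that runs in nearly linear time at fixed accuracy. Our eigenvalue guarantees allow a small slack in the index, and we prove that some slack is necessary when the matrix is accessed only through products and shifted solves.

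## 1 INTRODUCTION

A model that learns tasks one after another must acquire each new task without erasing the earlier ones. Orthogonal-projection methods for continual learning (CL) address this problem geometrically. They collect the old inputs of a layer in a matrix $R$, extract its leading singular directions, and restrict later updates to the orthogonal complement [Saha et al., 2021]. Methods that also transfer knowledge learn small matrices acting on coordinates *inside* the protected subspace [Lin et al., 2022a,b]. They therefore need an orthonormal basis of that subspace as well as a way to project onto it.

The first difficulty is the cost of this basis. A classical SVD takes $O(n^3)$ operations at width $n$. Shang et al. [2025] ask for $O(n^2)$ and propose local model space projection (LMSP), which fits $m$ local models of rank $r$ in $O(n^2mr)$ operations. These models span at most $mr$ directions, so the total work is cubic again when a constant fraction of the layer must be protected. Fast matrix multiplication lowers the exponent, but no known algorithm brings it down to two.

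The second difficulty is that known nearly quadratic methods provide no basis. Ridge regression can filter one vector through a soft spectral threshold [Frostig et al., 2016], and it can estimate how many singular values lie in a range [Musco et al., 2018]. A soft filter, however, is not an orthogonal projector, has no prescribed rank, and supplies no coordinates.

In this paper, we obtain a complete basis at essentially the cost of such a filter. We divide the *spectrum* into slices, give each slice its own coordinates, and assemble these into one orthogonal matrix without writing down any of its columns. Below, $\widetilde O$ hides factors polynomial in $1/\varepsilon$ and in the logarithms of the dimensions and the condition number. All algorithms are randomized and use real arithmetic. Our contributions are as follows:

- We reduce approximate diagonalization to shifted linear systems. If such systems for a positive definite matrix cost $\tau$, then the matrix has a tight frame of at most $(1+\varepsilon)n$ vectors that resolves every eigenvalue to a factor $1+\varepsilon$ and can be applied in time $\widetilde O(\tau)$. At the same cost, it has an orthonormal basis satisfying a one-sided version of this guarantee.
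- We obtain an implicit SVD of any $n\times n$ matrix in time $\widetilde O(n^2)$, with Frobenius backward error $\varepsilon\|R\|_F$. For every $k$, its first $k$ directions leave at most $\varepsilon\|R\|_F^2$ more energy unprotected than those of the exact SVD. If $R$ is given by local low-rank models and has stable rank $\Omega(n)$, the time is nearly linear in the size of those models.
- We show that every graph has an orthogonal transform, applicable in time $\widetilde O(\text{vertices}+\text{edges})$, that diagonalizes its Laplacian to relative Frobenius error $\varepsilon$.
- We prove that, with access only to products and shifted solves, the eigenvalue guarantee without index slack requires $\Omega(n)$ queries.

The implicit form matters for these bounds. Applying a factor accesses the input matrix again, and writing a factor out takes $n$ applications. The powers of $1/\varepsilon$ are large and have not been optimized.

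## 2 RELATED WORK

This section places the result among earlier methods and identifies the tools that we borrow.

**1) Projection-Based Continual Learning:** Gradient projection memory [Saha et al., 2021] keeps enough singular vectors to capture a prescribed fraction of the representation energy. TRGP and CUBER [Lin et al., 2022b,a] reuse the stored basis for forward and backward transfer. Shang et al. [2025] replace the global SVD by the local low-rank approximation of Lee et al. [2013]. We pursue their complexity target without assuming low rank, either locally or globally.

**2) Fast Spectral Computation:** The closest results fall into three groups.

- *Explicit factorizations:* Diagonalization is possible in nearly matrix multiplication time $n^{\omega}$ [Demmel et al., 2007, Banks et al., 2023], and a recent preprint gives $\omega\le 9/4$ [OpenAI, 2026]. Randomized low-rank methods [Halko et al., 2011, Clarkson and Woodruff, 2013] are faster at small rank but remain superquadratic at rank $\Theta(n)$. Query lower bounds such as those of Zhang et al. [2026] concern projectors determined by the queries already made. They do not cover a basis that accesses the matrix whenever it is applied.
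- *Spectral information without a basis:* Frostig et al. [2016] and Jin and Sidford [2019] apply soft principal component projections through regression. Musco et al. [2018] combine ridge solves, randomly shifted spectral windows and trace estimation to approximate the singular value histogram. Our slicing and counting steps follow that work.
- *Implicit transforms:* Rapidly applicable eigenvector matrices are known for tridiagonal and hierarchically semiseparable matrices [Gu and Eisenstat, 1995, Vogel et al., 2016]. For graphs, spectral wavelets use $n$ coefficients per band [Hammond et al., 2011]. Li et al. [2019] subsample each band according to its estimated dimension, which is close in spirit to our frame but does not give an isometry. Le Magoarou et al. [2018] and Frerix and Bruna [2019] seek fast graph Fourier transforms by optimizing sparse factors. We know of no earlier nearly linear guarantee for an orthogonal transform on arbitrary graphs.

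**3) Random Matrices and Orthogonal Transformations:** We adapt smoothed estimates of the least singular value [Sankar et al., 2006, Bürgisser and Cucker, 2010]. As in Chenakkod et al. [2024], we transfer Gaussian estimates to sparse matrices through the universality theorem of Brailovskaya and van Handel [2024]. We also use block reflectors [Sun and Bischof, 1995] and the idea of transporting a subspace along a path [Kato, 1950]. The new steps are exact isometric coordinates for a slice with no spectral gap, and their completion to an implicit orthogonal matrix at polynomial cost.

## 3 A SPECTRAL SLICING APPROACH

Section 3.1 specifies the computational model and the slices. Sections 3.2 and 3.3 construct the local coordinates and the global basis. Section 3.4 states the guarantees.

### 3.1 IMPLICIT MATRICES AND SPECTRAL SLICES

**1) The Basic Idea:** Within a narrow slice of the spectrum, any orthonormal basis is an approximate eigenbasis. A random sketch assigns coordinates to the slice, but a square sketch is too ill-conditioned to orthogonalize quickly. An $\varepsilon$ fraction of additional coordinates repairs the conditioning. We later make room for them by giving up resolution at the bottom of the spectrum.

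**2) The Computational Model:** We count operations on real numbers, including elementary functions and random sampling. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Fix $\varepsilon\in(0,1/2]$, a condition number bound $\kappa\ge1$, and the largest dimension $\nu$ of the input. A quantity is *moderate* if it is at most $(\varepsilon^{-1}\log(3\nu\kappa))^{O(1)}$. We write $\widetilde O(\tau)$ for $\tau$ times a moderate quantity.

**Definition 3.1** (Implicit Matrix)**.** A matrix $M$ is *$\tau$-implicit* if, given a vector $x$ and $\eta\in(0,1/3)$, a routine returns $Mx$ with error at most $\eta\|x\|$, with probability at least $1-\eta$, in $\widetilde O(\tau)\log^{O(1)}(1/\eta)$ operations. The same must hold for $M^\top$.

The matrix $M$ itself depends on neither $x$ nor $\eta$.

Let $B\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Our assumption is that, for known $\lambda>0$ and $\kappa$, and for some $\tau\ge n$,

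$$\lambda I\preceq B\preceq\kappa\lambda I,\qquad t(B+tI)^{-1}\text{ is }\tau\text{-implicit, uniformly in }t>0. \tag{1}$$

**3) The Slices:** Set

$$a=\varepsilon/14,\qquad J=\lceil a^{-1}\log\kappa\rceil+3,\qquad \gamma=a^3/(6J).$$

Draw $\xi$ uniformly from $[0,a]$ and put $b_j=\log\kappa+(2-j)a-\xi$ for $0\le j\le J$. Let $\chi$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and equal $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ in between. For $1\le j\le J$, define

$$
\begin{aligned}
f_j(u)&=\sin\!\Big(\tfrac\pi2\chi\big(\tfrac{u-b_j}{\gamma}\big)\Big)\cos\!\Big(\tfrac\pi2\chi\big(\tfrac{u-b_{j-1}}{\gamma}\big)\Big),\\
g_j(u)&=\chi\big(\tfrac{u-b_j}{\gamma}+2\big)\,\chi\big(\tfrac{b_{j-1}-u}{\gamma}+2\big),\\
h_j(u)&=\chi\big(\tfrac{u-b_j}{\gamma}+3\big)\,\chi\big(\tfrac{b_{j-1}-u}{\gamma}+3\big).
\end{aligned}
$$

Write $F_j,G_j,H_j$ for these functions evaluated at $\log(B/\lambda)$. The squares $f_j^2$ telescope, and each window equals one on the support of the preceding one. Hence

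$$\sum_jF_j^2=I,\qquad G_jF_j=F_j,\qquad H_jG_j=G_j. \tag{2}$$

### 3.2 LOCAL COORDINATES FOR A SLICE

A $p\times q$ *sketch* with sparsity $s$ has independent entries. If $p\le s$, they are $\mathcal N(0,1/p)$. Otherwise each entry is a random sign times $s^{-1/2}$ with probability $s/p$, and is zero with the remaining probability. We always take $s$ to be a sufficiently large moderate number.

We compute an estimate $e_j\ge0$ of $\operatorname{tr}H_j^2$, set $m_j=\lfloor(1+5a)e_j\rfloor$, and draw an $m_j\times n$ sketch $Z_j$. We then define

$$
\begin{aligned}
X_j&=Z_jG_j, & L_j&=(X_j^\top X_j+I-G_j^2)^{-1}X_j^\top,\\
Y_j&=\begin{bmatrix}L_j\\ I-X_jL_j\end{bmatrix}, & \Phi_j&=(Y_j^\top Y_j)^{-1/2}L_j^\top F_j.
\end{aligned} \tag{3}
$$

A soft window can have arbitrarily small nonzero eigenvalues, so $X_j$ cannot be normalized directly. The term $I-G_j^2$ and the second block of $Y_j$ make both inversions in (3) well-conditioned, while preserving the exact identity $\Phi_j^\top\Phi_j=F_j^2$.

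Stack the blocks $\Phi_j$ to form $\Phi$. Give each row of block $j$ the label $\lambda e^{b_{j-1}+\gamma}$, and let $\Delta$ be the diagonal matrix of labels.

### 3.3 FROM LOCAL COORDINATES TO AN ORTHOGONAL MATRIX

The matrix $\Phi$ may have slightly more than $n$ rows. We keep slightly fewer than $n$ and transpose, which gives a tall contraction $C$. A random perturbation turns $C$ into an isometry without changing its action on vectors whose length it preserves. We then join this isometry to the standard coordinate embedding by a random well-conditioned path. A product of block reflectors along the path is the desired orthogonal matrix. Lemma C.1 gives the details, and Algorithm 1 summarizes the construction.

---

**Algorithm 1** Slice and Orthogonalize.

1. **Input:** a shifted solver for $B$, the bounds $\lambda,\kappa$, and an accuracy parameter.
2. Draw the shift $\xi$ and define the slices.
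3. **for** $j=1,\dots,J$ **do:** estimate $\operatorname{tr}H_j^2$, draw $Z_j$, and define $\Phi_j$ by Eq. (3).
4. Stack the blocks to obtain $\Phi$ and $\Delta$.
5. Complete the leading rows of $\Phi$ to an orthogonal matrix $U$ by Lemma C.1.
6. **Output:** the labels, and routines applying $\Phi,\Phi^\top,U,U^\top$.

---

### 3.4 THEORETICAL PERFORMANCE ANALYSIS

We begin with the frame, which resolves the entire spectrum.

**Theorem 3.2.** *Assume (1). With probability at least $1-\varepsilon$, in $\widetilde O(\tau)$ operations one constructs a $\tau$-implicit matrix $\Phi\in\mathbb R^{n'\times n}$ and an explicit matrix $\Delta=\operatorname{diag}(d_1\ge\dots\ge d_{n'}>0)$ such that $n'\le(1+\varepsilon)n$, $\Phi^\top\Phi=I$, and the following hold:*

*(1) If $Bv=\mu v$ and $(\Phi v)_i\ne0$, then $\mu\le d_i\le(1+\varepsilon)\mu$.*

*(2) $B\preceq\Phi^\top\Delta\Phi\preceq(1+\varepsilon)B$, and $\|\Delta^{-1/2}\Phi B^{1/2}-\Phi\|\le\varepsilon$.*

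*(3) $d_i\le(1+\varepsilon)\mu_{\lceil i/(1+\varepsilon)\rceil}$ for every $i$.*

No eigenvalue gap is needed. The solver hypothesis is natural, because part (2) implies

$$(1-\varepsilon)^2B^{-1}\preceq\Phi^\top\Delta^{-1}\Phi\preceq(1+\varepsilon)^2B^{-1}.$$

Any such frame is therefore a constant-factor preconditioner for $B$. The proof is in Appendix B. The next result replaces the frame by a basis.

**Theorem 3.3.** *Assume (1). With probability at least $1-\varepsilon$, in $\widetilde O(\tau)$ operations one constructs a $\tau$-implicit orthogonal matrix $U\in\mathbb R^{n\times n}$ and an explicit matrix $D=\operatorname{diag}(D_1\ge\dots\ge D_n)$ such that*

$$B\preceq UDU^\top,\qquad \mu_i\le D_i\le(1+\varepsilon)\mu_{\lceil(1-\varepsilon)i\rceil}\quad\text{for every }i. \tag{4}$$

Thus $UDU^\top$ dominates $B$ and has nearly the same trace, which forces the two matrices to be close. The proof is in Appendix C.

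We now turn to a representation matrix $R\in\mathbb R^{n\times N}$. We take $N\ge n$, adding zero columns if necessary. A *local low-rank representation* writes $R$ as a sum of factored matrices of ranks $r_q$, supported on submatrices $I_q\times J_q$. Its size is $\mathrm{size}(R)=\sum_qr_q(|I_q|+|J_q|)$. The stable rank is $\mathrm{sr}(R)=\|R\|_F^2/\|R\|^2$.

**Theorem 3.4.** *Let $R\ne0$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, and set $\tau=nN$. If a local low-rank representation is given, one may instead set*

$$\tau=(\mathrm{size}(R)+N)\sqrt{n/\mathrm{sr}(R)}.$$

*With probability at least $1-\varepsilon$, in $\widetilde O(\tau)$ operations one constructs an explicit matrix $\widehat\Sigma=\operatorname{diag}(\hat\sigma_1\ge\dots\ge\hat\sigma_n\ge0)$ and $\tau$-implicit matrices $U\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{N\times n}$ with $U^\top U=V^\top V=I$, such that*

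$$\|R-U\widehat\Sigma V^\top\|_F\le\varepsilon\|R\|_F. \tag{5}$$

*Moreover, let $P_k$ project onto the first $k$ columns of $U$. For all $0\le k<n$ simultaneously,*

$$\|(I-P_k)R\|_F^2\le\sum_{i>k}\hat\sigma_i^2\le\sum_{i>k}\sigma_i^2+\varepsilon\|R\|_F^2, \tag{6}$$

$$\|(I-P_k)R\|^2\le(1+\varepsilon)\sigma^2_{\lceil(1-\varepsilon)(k+1)\rceil}+\frac{\varepsilon}{n}\|R\|_F^2. \tag{7}$$

*Here $\widetilde O$ hides only powers of $1/\varepsilon$ and $\log N$.*

For $N=O(n)$, the cost is $\widetilde O(n^2)$ regardless of the rank or condition number of $R$. The proof is in Appendix D. Our last theorem shows why the indices in Theorems 3.2 and 3.3 are shifted.

**Theorem 3.5.** *Let $n\ge20$, and let $w$ be an integer with $0\le w\le n/10$. Suppose a randomized algorithm accesses $B$ through at most $q$ adaptive products or shifted solves. Suppose that, for every $I\preceq B\preceq2I$, it returns with probability at least $2/3$ numbers $d_1,\dots,d_n$ satisfying*

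$$d_i\ge\mu_i\quad(i\le n),\qquad d_{i+w}\le\tfrac32\mu_i\quad(i\le n-w).$$

*Then $q\ge n/(25(w+1)^2)$.*

In this model, a polylogarithmic number of queries therefore requires index slack at least $n^{1/2-o(1)}$. Taking $\varepsilon<1/n$ in (4) also shows that the dependence on $1/\varepsilon$ in Theorem 3.3 cannot be polylogarithmic. The proof is in Appendix E.

## 4 APPLICATIONS

This section applies the theorems to CL and to graphs. We report no experiments.

**1) Projection-Based Continual Learning:** Given a tolerance $\vartheta\in(0,1)$, the exact SVD protects the least number $k^\star$ of directions for which $\sum_{i>k^\star}\sigma_i^2\le\vartheta\|R\|_F^2$. We choose the least $k$ with $\sum_{i>k}\hat\sigma_i^2\le(\vartheta+\varepsilon)\|R\|_F^2$.

By (6), $k\le k^\star$. Every weight change $W'-W$ that vanishes on the protected subspace satisfies

$$\|(W'-W)R\|_F^2\le(\vartheta+\varepsilon)\,\|W'-W\|^2\,\|R\|_F^2 .$$

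This is the layer-wise guarantee of the exact SVD with $\vartheta+\varepsilon$ in place of $\vartheta$, and it freezes no additional directions.

For a dense layer, the gradient of one example has the form $\delta x^\top$. Projecting it requires only $(I-P_k)x$. If $S$ consists of the first $k$ columns of $U$, the transfer operation $x\mapsto SQS^\top x$ requires two applications of the basis and one product with the $k\times k$ matrix $Q$. When $N=O(n)$, both operations cost $\widetilde O(n^2)$.

Table 1: Total work for $N=n$, rank $k=\Theta(n)$ and fixed accuracy.

| Method | Work | Output |
|---|---|---|
| Classical SVD | $O(n^3)$ | explicit basis |
| LMSP with $mr=\Theta(k)$ | $O(n^3)$ | explicit local bases |
| Fast matrix multiplication | $n^{\omega+o(1)}$ | explicit basis |
| Principal component projection | $\widetilde O(n^2)$ per vector | soft filter, no basis |
| Theorem 3.4 | $\widetilde O(n^2)$ setup and per vector | implicit basis for all ranks |

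**2) Graph Fourier Transforms:** Fast Laplacian solvers turn Theorems 3.2 and 3.3 into nearly linear algorithms.

**Corollary 4.1.** *Let $\mathcal L$ be the Laplacian of an undirected graph with $n$ vertices, $e\ge1$ edges and positive weights. Each of the following can be constructed in $\widetilde O(n+e)$ operations, with probability at least $1-\varepsilon$:*

*(1) An $(n+e)$-implicit orthogonal matrix $U$ and a diagonal matrix $\Lambda$ with $\|\mathcal L-U\Lambda U^\top\|_F\le\varepsilon\|\mathcal L\|_F$.*

*(2) For an unweighted graph, an $(n+e)$-implicit isometry into at most $(1+\varepsilon)n$ labelled coordinates. It sends each eigenvector with eigenvalue $\mu>0$ only to coordinates with labels in $[\mu,(1+\varepsilon)\mu]$.*

The proof is in Appendix D.

## 5 CONCLUSION

We have shown that the basis used in projection-based CL can be obtained, approximately and in implicit form, in nearly quadratic time without a low-rank assumption. More generally, a fast shifted solver yields a fast approximate eigenbasis. It remains open to determine the best dependence on $\varepsilon$, to analyze the construction in floating-point arithmetic, and to decide whether explicit factors can be computed equally quickly.

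# Appendix

## A AUXILIARY LEMMAS

We call a tall or square matrix *well-conditioned* if its singular values lie in $[1/K,K]$ for a known moderate $K$. Its polar factor is $\operatorname{pol}(X)=X(X^\top X)^{-1/2}$. The symbols $c$ and $c'$ denote positive absolute constants.

**Lemma A.1.** *For matrices of dimensions $O(\tau)$, the following operations preserve the property of being $\tau$-implicit:*

*(1) Forming sums or block matrices of moderately many terms, a product of two matrices of norm at most $(2\nu\kappa/\varepsilon)^{O(1)}$, or a product of moderately many orthogonal matrices.*

*(2) Forming $\psi(M)$, where $M$ is symmetric with spectrum in a known interval within $[-K,K]$, $K$ is moderate, and the explicit function $\psi$ satisfies $|\psi^{(l)}|\le K^{l+1}(l!)^2$ on that interval for all $l\ge0$.*

*(3) Forming $(X^\top X)^{-1/2}$, $\operatorname{pol}(X)$, or, for square $X$, the inverse $X^{-1}$, where $X$ is well-conditioned.*

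*Proof.* For (1), divide the requested error and failure probability among the calls, allowing for the norms of the factors. Errors in a product of orthogonal matrices accumulate additively, up to a constant factor.

For (2), Jackson's theorem gives, for $r\ge2l$, a polynomial of degree $r$ with error at most

$$(c'K/r)^l\,\|\psi^{(l)}\|_\infty\le K(c'K^2l^2/r)^l.$$

Take $l=O(\log(K/\eta))$ and $r=O(K^2l^2)$. Chebyshev interpolation computes such a polynomial with a further factor $O(\log r)$ in the error, and its Chebyshev coefficients are $O(K)$.

Evaluate the polynomial by the three-term recurrence. An error made at one step propagates through a Chebyshev polynomial of the second kind, whose norm is at most $r+1$. It therefore suffices to call $M$ with precision $\eta/(Kr)^{O(1)}$.

Part (3) follows from (1) and (2), applied to $X^\top X$ with $\psi(z)=z^{-1/2}$ or $\psi(z)=z^{-1}$. ∎

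We nest these operations only to an absolute constant depth, so all hidden exponents remain constant.

**Lemma A.2.** *Let $\Omega\in\mathbb R^{p\times d}$ have independent standard Gaussian entries, where $d\le p$, and put $k=p-d+1$. For every fixed $L$ and every $x\in(0,1)$,*

$$\Pr\big[\sigma_{\min}(L+\Omega)\le cxk/\sqrt p\big]\le x^{3k/4}.$$

*Proof.* Put $X=L+\Omega$ and $r=3k/4$. For a fixed unit vector $u$,

$$\|(X^+)^\top u\|^{-1}=\operatorname{dist}\big(Xu,\,X(u^\perp)\big).$$

The vector $Xu$ is independent of the restriction of $X$ to $u^\perp$. Conditionally on that restriction, the distance is the norm of a shifted standard Gaussian vector in dimension $k$. A shift cannot increase the Gaussian measure of a centered ball. By Stirling's formula,

$$\mathbb E\|(X^+)^\top u\|^r\le2^{-r/2}\frac{\Gamma((k-r)/2)}{\Gamma(k/2)}\le(c'/\sqrt k)^r.$$

Let $g\in\mathbb R^d$ be an independent standard Gaussian vector. There is a unit vector $v$, determined by $X$, with $\|(X^+)^\top g\|\ge\|X^+\|\,|\langle g,v\rangle|$. Hence

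$$\mathbb E\|X^+\|^r\;\mathbb E|g_1|^r\le\mathbb E\|g\|^r\,(c'/\sqrt k)^r.$$

The quantity $(\mathbb E|g_1|^r)^{1/r}$ is at least a constant times $\sqrt k$, and $(\mathbb E\|g\|^r)^{1/r}=O(\sqrt p)$. Thus $(\mathbb E\|X^+\|^r)^{1/r}=O(\sqrt p/k)$, and Markov's inequality finishes the proof. ∎

We also use the standard bound $\|\Omega\|/\sqrt p\le2+\sqrt{2\log(1/\rho)}$, which fails with probability at most $\rho$.

The following published result transfers these estimates to sketches.

**Universality** [Brailovskaya and van Handel, 2024, Theorem 2.6]**.** *Let $M=M_0+\sum_iM_i$ be a symmetric $\ell\times\ell$ matrix, where $M_0$ is fixed and the $M_i$ are independent, symmetric, centered and of norm at most $\varrho$. Let $M'$ be an independent Gaussian matrix with the same mean and entry covariances. Put*

$$\sigma^2=\|\mathbb E(M-M_0)^2\|,\qquad \sigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|\langle u,(M-M_0)v\rangle|^2.$$

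*With probability at least $1-\ell e^{-t}$, the Hausdorff distance between the spectra of $M$ and $M'$ is at most $c'(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t)$.*

**Lemma A.3.** *Let $p,q\le2\nu$, and let $\alpha,\rho\in(0,1)$ have moderate reciprocals. For a sufficiently large moderate sparsity $s$, a $p\times q$ sketch $Z$ has the following properties.*

*(1) Except with probability $\rho$, it has $\widetilde O(q)$ nonzero entries and norm at most $(2\nu\kappa/\varepsilon)^{O(1)}$.*

*(2) Fix $d\le p$, a matrix $L\in\mathbb R^{p\times d}$, and contractions $A_1\in\mathbb R^{p\times p}$ and $A_2\in\mathbb R^{q\times d}$. Let $\Omega$ have independent $\mathcal N(0,1/p)$ entries. If the singular values of $L+A_1\Omega A_2$ lie in $[\beta,K]$ except with probability $\rho'$, then those of $L+A_1ZA_2$ lie in $[\beta-\alpha,K+\alpha]$ except with probability $\rho'+\rho$.*

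*Proof.* The expected number of nonzero entries is at most $sq$, and $\mathbb E\|Z\|_F^2=q$. Markov's inequality gives (1). The nonzero entries can be sampled directly, by drawing the geometric gaps between them.

Part (2) is immediate if $p\le s$. Otherwise, apply universality to

$$M=\begin{bmatrix}I&X\\X^\top&0\end{bmatrix},\qquad X=L+A_1ZA_2,$$

with one summand for each entry of $Z$. The parameters satisfy

$$\varrho\le s^{-1/2},\qquad \sigma_*\le2p^{-1/2}\le2s^{-1/2},\qquad \sigma^2\le p^{-1}\max\{\|A_1\|_F^2,\|A_2\|_F^2\}\le1.$$

Take $t=\log(4\nu/\rho)$ and $s\ge c't^4/\alpha^{12}$. Except with probability $\rho$, the two spectra are then within $\alpha^2/2$ of each other.

Each singular value $z$ of $X$ contributes eigenvalues $-g$ and $1+g$ to $M$, where $g\ge0$ and $z=\sqrt{g+g^2}$. All other eigenvalues equal $1$. Since $\alpha^2/2<1$, the nonpositive parts of the two spectra are also within $\alpha^2/2$.

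The function $g\mapsto\sqrt{g+g^2}$ is increasing and concave, and it vanishes at zero. The extreme singular values therefore differ by at most $\sqrt{\alpha^2/2+\alpha^4/4}\le\alpha$. ∎

## B PROOF OF THEOREM 3.2

*Proof.* Write $u_i=\log(\mu_i/\lambda)$. Let $n_j(r)$ count the $u_i$ in $[b_j-r\gamma,\,b_{j-1}+r\gamma]$, and let $\mathcal C(u)$ count those with $u_i\ge u$.

**Applying the windows.** Put $t=\lambda e^{b_j}$ and $T=t(B+tI)^{-1}$. Then $F_j=\psi(T)$, where

$$\psi(y)=f_j\big(b_j+\log(1/y-1)\big).$$

This function vanishes outside $[1/4,3/4]$. The step $\chi$ belongs to the Gevrey class of order two, which is closed under products and under composition with analytic functions. Hence $|\psi^{(l)}|\le K^{l+1}(l!)^2$ on $[0,1]$, with $K=O(1/\gamma)$. The same holds for the other two windows. By Lemma A.1, the matrices $F_j,G_j,H_j$ are $\tau$-implicit.

**Counting within a slice.** We have $n_j(2)\le\operatorname{tr}H_j^2\le n_j(3)$. For a random sign vector $z$, the variable $\|H_jz\|^2$ has mean $\operatorname{tr}H_j^2$ and variance at most twice the square of its mean.

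Let $e_j$ average $O(J/a^3)$ such values, each computed to additive error $a$. By Chebyshev's inequality, except with probability $a$, all $j$ satisfy

$$|e_j-\operatorname{tr}H_j^2|\le a\operatorname{tr}H_j^2+a.$$

If $n_j(3)=0$, this gives $m_j=0$. If $n_j(3)\ge1$, it gives $e_j\le(1+2a)n_j(3)$. If $n_j(2)\ge1$, it gives $e_j\ge(1-2a)n_j(2)$. In all cases,

$$\lfloor(1+a)n_j(2)\rfloor\le m_j\le(1+8a)n_j(3). \tag{8}$$

**Counting the overlaps.** Let $o_l$ count the $u_i$ within $3\gamma$ of $b_l$. Let $\bar o_l$ count those within $a$ of $\mathbb Eb_l$. The boundary $b_l$ is uniform on an interval of length $a$, so $\mathbb Eo_l\le(6\gamma/a)\bar o_l$. By Markov's inequality and the choice of $\gamma$, except with probability $a$,

$$o_l\le a\bar o_l\qquad(1\le l<J).$$

An eigenvalue is counted by at most two of the numbers $n_l(3)$, and by two only if it lies within $3\gamma$ of their common boundary. It is counted by at most three of the numbers $\bar o_l$. For $l<j$, every eigenvalue counted by $\bar o_l$ has $u_i\ge b_j-a/2$. Therefore

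$$\sum_{l\le j}n_l(3)\le(1+3a)\,\mathcal C(b_j-a/2).$$

Since $(1+8a)(1+3a)\le1+14a=1+\varepsilon$, Eq. (8) gives

$$\sum_{l\le j}m_l\le(1+\varepsilon)\,\mathcal C(b_j-a/2). \tag{9}$$

In particular, $n'\le(1+\varepsilon)n$. If row $i$ belongs to block $j$, then (9) yields

$$\mu_{\lceil i/(1+\varepsilon)\rceil}\ge\lambda e^{b_j-a/2}\ge e^{-2a}d_i.$$

As $e^{2a}\le1+\varepsilon$, this proves part (3).

**Conditioning the sketches.** Let $\mathcal V_j$ be the eigenspace counted by $n_j(2)$. It contains the range of $G_j$. If $\mathcal V_j\ne0$, then (8) implies

$$m_j-n_j(2)+1\ge am_j/2.$$

Apply Lemmas A.2 and A.3 with $L=0$, with $A_1=I$, and with an orthonormal basis of $\mathcal V_j$ as $A_2$. We obtain known numbers $\beta\le1\le K$, with $1/\beta$ and $K$ moderate, such that

$$\beta\|v\|\le\|Z_jv\|\le K\|v\|\qquad(v\in\mathcal V_j). \tag{10}$$

These numbers can be chosen so that (10) and Lemma A.3(1) hold for all $j$, except with probability $a$.

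**The exact isometry.** If $m_j=0$, then $F_j=0$ and the block is empty. Otherwise, drop the index $j$. By (10),

$$\beta^2I\preceq X^\top X+I-G^2\preceq K^2I.$$

Thus $L$ is $\tau$-implicit and has moderate norm. The identity $[\,X\ \ I\,]\,Y=I$ gives $\sigma_{\min}(Y)\ge(1+K^2)^{-1/2}$. So $Y$ is well-conditioned, and $\Phi_j$ is $\tau$-implicit.

Suppose $Gv=v$. Then $(X^\top X+I-G^2)v=X^\top Xv$, so $LXv=v$. It follows that

$$Y(Xv)=\begin{bmatrix}v\\0\end{bmatrix}.$$

The vector $(v,0)$ lies in the range of $Y$, on which $\operatorname{pol}(Y)^\top$ preserves norms. Hence

$$\|(Y^\top Y)^{-1/2}L^\top v\|=\|v\|.$$

By (2), this applies to every $v$ in the range of $F_j$. We conclude that $\Phi_j^\top\Phi_j=F_j^2$, and therefore $\Phi^\top\Phi=I$.

**Spectral accuracy.** Let $\delta_j$ be the label of block $j$. The function $f_j$ is supported in $[b_j,b_{j-1}+\gamma]$, so

$$f_j(\log(\mu/\lambda))\ne0\quad\Longrightarrow\quad\mu\le\delta_j\le(1+\varepsilon)\mu.$$

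This proves part (1). Together with $\Phi^\top\Delta\Phi=\sum_j\delta_jF_j^2$, it proves the first claim of part (2). For the second claim,

$$\|(\Delta^{-1/2}\Phi B^{1/2}-\Phi)x\|^2=\sum_j\big\|F_j\big((B/\delta_j)^{1/2}-I\big)x\big\|^2\le\varepsilon^2\sum_j\|F_jx\|^2=\varepsilon^2\|x\|^2.$$

Preprocessing consists of the trace estimates and the sampling of the sketches. It costs $\widetilde O(\tau)$ and fails with probability at most $3a\le\varepsilon$. ∎

## C PROOF OF THEOREM 3.3

We first prove the completion lemma. Let $E\in\mathbb R^{n\times m}$ consist of the first $m$ columns of the identity.

**Lemma C.1** (Orthogonal Completion)**.** *Let $m\le(1-\varepsilon)n$ and $\tau\ge n$. Let $C\in\mathbb R^{n\times m}$ be $\tau$-implicit with $\|C\|\le1$. With probability at least $1-\varepsilon$, in $\widetilde O(\tau)$ operations one constructs a $\tau$-implicit orthogonal matrix $Q\in\mathbb R^{n\times n}$ such that*

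$$QEy=Cy\qquad\text{whenever }\|Cy\|=\|y\|.$$

*Proof.* If $m=0$, take $Q=I$. Otherwise put $k=n-m+1$, so that $k\ge\max\{2,\varepsilon n\}$. Let $\Omega\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries. Fix a moderate $K\ge2$ with $\Pr[\|\Omega\|>K]\le\varepsilon/10$.

**Step 1: An isometry that agrees with $C$.** Draw an $n\times m$ sketch $Z$, and set

$$A_1=I-CC^\top,\qquad A_2=I-C^\top C,\qquad X=C+A_1ZA_2.$$

If $\|Cy\|=\|y\|$, then $A_2y=0$ and $A_1Cy=0$. Hence

$$Xy=Cy,\qquad X^\top Xy=y. \tag{11}$$

We claim that $X$ is well-conditioned. By Lemma A.3, it suffices to prove this with $\Omega$ in place of $Z$. By rotational invariance, we may then assume that $C$ is rectangular diagonal, with entries $c_i\in[0,1]$.

Put $\theta=1/(2K)$. Let the first block of rows and of columns consist of the indices $i\le m$ with $1-c_i^2\le\theta$. When $\|\Omega\|\le K$,

$$\sigma_{\min}(X_{11})\ge\sqrt{1-\theta}-\theta^2K\ge\tfrac12,\qquad \|X_{12}\|,\|X_{21}\|\le\theta K=\tfrac12.$$

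If there are no other columns, the claim follows. Otherwise the Schur complement has the form

$$S=X_{22}-X_{21}X_{11}^{-1}X_{12}=(A_1)_{22}\,(L+\Omega_{22})\,(A_2)_{22}.$$

Both outer factors are at least $\theta I$, and $L$ depends only on the other blocks of $\Omega$. The block $\Omega_{22}$ has $k-1$ more rows than columns. Conditioning on the other blocks, Lemma A.2 gives $\sigma_{\min}(S)\ge c\theta^2x\varepsilon$, except with probability $x^{3/2}$. Take $x=\varepsilon/10$. Finally,

$$X=\begin{bmatrix}I&0\\X_{21}X_{11}^{-1}&I\end{bmatrix}\begin{bmatrix}X_{11}&0\\0&S\end{bmatrix}\begin{bmatrix}I&X_{11}^{-1}X_{12}\\0&I\end{bmatrix}.$$

Each triangular factor has an inverse of norm at most $2$. Thus $\sigma_{\min}(X)\ge\frac14\min\{\frac12,\sigma_{\min}(S)\}$, while $\|X\|\le1+K$. This proves the claim.

Except with probability $\varepsilon/2$, the isometry $Y=\operatorname{pol}(X)$ is therefore $\tau$-implicit. By (11), $Yy=Cy$ whenever $\|Cy\|=\|y\|$.

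**Step 2: A well-conditioned path from $E$ to $Y$.** Draw an independent sketch $Z'$, and define

$$X_t=(1-t)E+tY+\min\{t,1-t\}Z',\qquad 0\le t\le1.$$

By Lemma A.3, $Z'$ is $\tau$-implicit and $\|Z'\|\le K+1$, except with probability $\varepsilon/5$. On this event the path is $(K+3)$-Lipschitz. With $t_0=1/(2K+6)$, we have $\sigma_{\min}(X_t)\ge1/2$ outside $[t_0,1-t_0]$.

Let $x\in(0,1)$, and put $\beta=\min\{ct_0x\varepsilon,1\}/4$. For a fixed $t\in[t_0,1-t_0]$, Lemma A.2 shows that the Gaussian version of $X_t$ has least singular value at least $4\beta$, except with probability $x^{3/2}$.

A grid of spacing $\beta/(K+3)$ has $O(K^2/(x\varepsilon))$ points. The Gaussian failure probabilities on this grid sum to $O(K^2\sqrt x/\varepsilon)$. Choose $x$, with moderate reciprocal, so that this sum is at most $\varepsilon/10$.

Now apply Lemma A.3 at each grid point, with $\alpha=\beta$ and total additional failure probability $\varepsilon/10$. This gives $\sigma_{\min}(X_t)\ge3\beta$ on the grid. The Lipschitz bound then gives $\sigma_{\min}(X_t)\ge2\beta$ for every $t$.

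**Step 3: Transport along the path.** For $M,M'\succeq\beta^2I$, the identity $M^{-1/2}=\frac2\pi\int_0^\infty(M+z^2I)^{-1}dz$ implies

$$\|M^{-1/2}-M'^{-1/2}\|\le\|M-M'\|/(2\beta^3).$$

So $t\mapsto\operatorname{pol}(X_t)$ has a moderate Lipschitz constant. For a moderate integer $r$, the $\tau$-implicit isometries $Y^{(l)}=\operatorname{pol}(X_{l/r})$ satisfy

$$Y^{(0)}=E,\qquad Y^{(r)}=Y,\qquad \|Y^{(l)}-Y^{(l-1)}\|\le1.$$

For each $l$, put

$$W=Y^{(l-1)}+Y^{(l)},\qquad T=I+Y^{(l)\top}Y^{(l-1)},\qquad Q_l=WT^{-1}W^\top-I.$$

Since $T=2I+(Y^{(l)}-Y^{(l-1)})^\top Y^{(l-1)}$, its singular values lie in $[1,2]$. Thus $Q_l$ is $\tau$-implicit. The identity $W^\top W=T+T^\top$ gives $Q_l^\top Q_l=I$. The identity $W^\top Y^{(l-1)}=T$ gives $Q_lY^{(l-1)}=Y^{(l)}$.

Therefore $Q=Q_r\cdots Q_1$ is orthogonal and $QE=Y$. No $Q_l$ calls the routine for another, so the nesting depth stays bounded and $Q$ is $\tau$-implicit. The failure probabilities sum to less than $\varepsilon$. ∎

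*Proof of Theorem 3.3.* Apply Theorem 3.2 with accuracy $\delta=\varepsilon/8$. Set

$$m=\lfloor(1-\delta)n\rfloor,\qquad\theta=d_{m+1},\qquad D^0=\operatorname{diag}(d_1,\dots,d_m,\theta,\dots,\theta)\in\mathbb R^{n\times n}.$$

Let $C^\top$ consist of the first $m$ rows of $\Phi$. Let $U$ be the completion of $C$ given by Lemma C.1 with accuracy $\delta$.

Let $\mathcal E$ be the span of the eigenvectors of $B$ with eigenvalue greater than $\theta$. By Theorem 3.2(1), $\Phi x$ is supported on the first $m$ coordinates for every $x\in\mathcal E$. For such $x$, the vector $y=C^\top x$ satisfies $\|y\|=\|x\|$ and $Cy=x$. Hence

$$U^\top x=EC^\top x\qquad(x\in\mathcal E).$$

Define $T=(D^0)^{-1/2}U^\top B^{1/2}$. For $x_0\in\mathcal E$, Theorem 3.2(2) gives

$$\|Tx_0-U^\top x_0\|\le\delta\|x_0\|. \tag{12}$$

For $x_1\perp\mathcal E$, we have $\|B^{1/2}x_1\|\le\sqrt\theta\,\|x_1\|$. Since $D^0\succeq\theta I$, it follows that $\|Tx_1\|\le\|x_1\|$.

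To bound the cross term, put $z=B^{-1/2}x_0\in\mathcal E$. Then $\|z\|\le\|x_0\|/\sqrt\theta$ and $z\perp B^{1/2}x_1$. By (12),

$$|\langle U^\top x_0,Tx_1\rangle|=|\langle Tz-U^\top z,\;U^\top B^{1/2}x_1\rangle|\le\delta\|x_0\|\|x_1\|.$$

For $x=x_0+x_1$, these bounds give

$$\|Tx\|\le\|U^\top x_0+Tx_1\|+\delta\|x_0\|\le(\sqrt{1+\delta}+\delta)\|x\|\le(1+2\delta)\|x\|.$$

Thus $B\preceq UDU^\top$ for $D=(1+2\delta)^2D^0$. The min–max principle gives $D_i\ge\mu_i$.

Finally, $\min\{i,m+1\}\ge(1-\delta)i$ and $(1-\delta)/(1+\delta)\ge1-\varepsilon$. Theorem 3.2(3) therefore yields

$$D_i\le(1+2\delta)^2(1+\delta)\,\mu_{\lceil(1-\varepsilon)i\rceil}\le(1+\varepsilon)\mu_{\lceil(1-\varepsilon)i\rceil}.\qquad∎$$

## D PROOFS OF THEOREM 3.4 AND COROLLARY 4.1

Suppose (4) holds with accuracy $\delta\le1/5$. At most $j/(1-\delta)$ indices $i$ satisfy $\lceil(1-\delta)i\rceil\le j$. Summation by parts therefore gives

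$$\operatorname{tr}D^p\le\frac{(1+\delta)^p}{1-\delta}\operatorname{tr}B^p\qquad(p=1,2). \tag{13}$$

We will also use $(1+\delta)^2/(1-\delta)\le1+4\delta$.

*Proof of Theorem 3.4.* Let $\delta=\varepsilon^2/50$. If $n<1/\delta$, a classical SVD fits within the time bound, so assume $n\ge1/\delta$. Set

$$\lambda=\delta\|R\|_F^2/n,\qquad B=RR^\top+\lambda I,\qquad\kappa=1+n/\delta.$$

**The solver.** To verify (1), it suffices to apply $t(RR^\top+tI)^{-1}$ for $t\ge\lambda$. Put $M=R^\top R+tI$. Then

$$t(RR^\top+tI)^{-1}x=x-Ry^\star,\qquad My^\star=R^\top x.$$

Start at $y=0$. Repeatedly choose a coordinate $i$ with probability $M_{ii}/\operatorname{tr}M$, and minimize $\|x-Ry\|^2+t\|y\|^2$ over that coordinate. If the residual $x-Ry$ is maintained, each step costs $O(n+\log N)$.

Each step multiplies $\mathbb E\|y-y^\star\|_M^2$ by at most $1-t/\operatorname{tr}M$ [Leventhal and Lewis, 2010]. Moreover,

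$$\operatorname{tr}M/t\le N+n/\delta,\qquad\|y^\star\|_M\le\|x\|,\qquad\|R(y-y^\star)\|\le\|y-y^\star\|_M.$$

By Markov's inequality, $O((N+n/\delta)\log(1/\eta))$ steps suffice. So (1) holds with $\tau=nN$.

Given a local low-rank representation, use conjugate gradients instead. Each iteration costs $O(\mathrm{size}(R)+N)$, and the condition number is at most $1+n/(\delta\,\mathrm{sr}(R))$. This gives the second value of $\tau$.

**The leading subspaces.** Apply Theorem 3.3 with accuracy $\delta$, and set $\hat\sigma_i=\sqrt{D_i}$. Then $U^\top RR^\top U\preceq D$ and $D_i\ge\sigma_i^2$. By (13),

$$\sum_i(D_i-\sigma_i^2)\le4\delta\|R\|_F^2. \tag{14}$$

Restrict the inequality $U^\top RR^\top U\preceq D$ to the coordinates after $k$. Taking traces and using (14) proves (6). Taking norms and using (4) proves (7).

**The right singular vectors.** The matrix $C=R^\top UD^{-1/2}$ is a $\tau$-implicit contraction, and $R=UD^{1/2}C^\top$. Let $C_m$ consist of its first $m=\lfloor(1-\delta)n\rfloor$ columns. Define

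$$C'=C_m\,\psi(C_m^\top C_m),\qquad \psi(z)=z^{-1/2}\chi(8z-1),$$

where $\psi=0$ near zero. This is a $\tau$-implicit contraction. It replaces every singular value of $C_m$ that is at least $1/2$ by one.

Apply Lemma C.1 to $C'$ in $\mathbb R^N$, with accuracy $\delta$. Let $V$ and $V_m$ consist of the first $n$ and the first $m$ columns of the resulting orthogonal matrix.

For $y\in\mathbb R^m$, write $\zeta(y)=\|y\|^2-\|C_my\|^2$. Split $y=y_++y_-$ according to whether the singular values of $C_m$ are at least $1/2$ or below it. Then $\zeta(y)=\zeta(y_+)+\zeta(y_-)$ and $V_my_+=C'y_+$. Since $(1-z)^2\le1-z^2$ on $[0,1]$,

$$\|(V_m-C_m)y_+\|^2\le\zeta(y_+),\qquad \|(V_m-C_m)y_-\|^2\le4\|y_-\|^2\le\tfrac{16}3\zeta(y_-).$$

The Cauchy–Schwarz inequality gives $\|(V_m-C_m)y\|^2\le7\zeta(y)$.

Apply this bound to the coordinate vectors. Writing $C_{:,i}$ and $V_{:,i}$ for columns,

$$\|R-UD^{1/2}V^\top\|_F^2=\sum_iD_i\|C_{:,i}-V_{:,i}\|^2\le7\sum_iD_i(1-\|C_{:,i}\|^2)+4\sum_{i>m}D_i.$$

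The first sum on the right equals $\operatorname{tr}D-\|R\|_F^2$, which is at most $4\delta\|R\|_F^2$ by (14). The second contains the $n-m\le2\delta n$ smallest entries of $D$, so it is at most $2\delta\operatorname{tr}D$. The total is at most $50\delta\|R\|_F^2$, which proves (5). The failure probability is at most $2\delta$. ∎

*Proof of Corollary 4.1.* Spielman and Teng [2014] solve a symmetric diagonally dominant system with $z$ nonzero entries to relative energy-norm error $\eta$ in expected time $z\log^{O(1)}n\,\log(1/\eta)$. Residual checks and restarts make the failure probability at most $\eta$. Hence $B=\mathcal L+\lambda I$ satisfies (1) with $\tau=n+e$.

For (1), take $\lambda=\|\mathcal L\|_F/\sqrt n$ and $\kappa=1+\sqrt n$. Apply Theorem 3.3 with accuracy $\delta=\varepsilon^2/16$. Both $B$ and $A=UDU^\top-B$ are positive semidefinite, so $\operatorname{tr}(AB)\ge0$. By (13),

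$$\|A\|_F^2\le\operatorname{tr}D^2-\operatorname{tr}B^2\le4\delta\|B\|_F^2\le16\delta\|\mathcal L\|_F^2.$$

Set $\Lambda=D-\lambda I$.

For (2), every nonzero Laplacian eigenvalue of an unweighted graph lies in $[n^{-2},n]$. Apply Theorem 3.2 with accuracy $\delta=\varepsilon/3$ and with $\lambda=\delta/n^2$. The labels reached by an eigenvalue $\mu>0$ lie in

$$[\mu+\lambda,\,(1+\delta)(\mu+\lambda)]\subseteq[\mu,(1+\varepsilon)\mu].\qquad∎$$

## E PROOF OF THEOREM 3.5

*Proof.* We may assume $q\le n/10$. Let $B=I+P$, where $P$ is a uniformly random orthogonal projector of rank

$$k\in\{\lfloor n/2\rfloor,\ \lfloor n/2\rfloor+w+1\}.$$

In a correct output, the number of entries $d_i\ge2$ lies between $k$ and $k+w$. The algorithm therefore distinguishes the two ranks with probability at least $2/3$.

Every function of $B$ is a known linear combination of $I$ and $P$. Each query can thus be simulated by one product with $P$. The span of the earlier queries and answers is invariant under $P$, and the action of $P$ on it is known. We may therefore assume that each new query $x$ is a unit vector orthogonal to this span.

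We claim that after $i$ queries the span has dimension $2i$, and that $P$ is conditionally a uniform projector of rank $k-i$ on its complement. This holds for $i=0$. Given the claim for $i$, the next answer is

$$Px=\beta x+\sqrt{\beta(1-\beta)}\,z,\qquad \beta\sim\operatorname{Beta}\Big(\frac{k-i}2,\frac{n-k-i}2\Big).$$

Here $z$ is independent of $\beta$ and uniform among unit vectors orthogonal to $x$ and to the earlier span. The plane spanned by $x$ and $z$ is invariant, and $P$ has rank one on it. Rotational invariance on the remaining complement proves the claim for $i+1$.

Only the law of $\beta$ depends on $k$. Changing the rank shifts its two parameters by $h$ and $-h$, where $h=(w+1)/2$. Both parameters remain at least $n/10$ along this shift.

For $u\ge1$ we have $(\log\Gamma)''(u)\le2/u$. The second derivative of the log-normalizer along the shift is therefore at most $40/n$. Each query contributes at most

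$$\frac{h^2}{2}\cdot\frac{40}{n}=\frac{5(w+1)^2}{n}$$

to the Kullback–Leibler divergence between the two transcripts.

Their total variation distance is at least $1/3$, so Pinsker's inequality gives $5q(w+1)^2/n\ge2/9$. This implies the stated bound. ∎
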